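# Littlestone Dimension and the Sample Complexity of Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an agent's values are expectations over a distribution that the designer can only sample, maximizing empirical welfare is only approximately incentive compatible. Dughmi, Hartline, Kleinberg and Niazadeh removed the error with Bernoulli factories, using a number of samples polynomial in the number of outcomes. We ask what determines this cost in general.

Suppose a type is any map from states of the world to a finite class of 0/1 valuations that is closed under complement. Let $d$ be the Littlestone dimension of the outcomes with respect to this class. For welfare loss $\epsilon\le 1/64$ and gain from lying at most $\delta\in(0,\epsilon/d]$, we show that the optimal expected number of samples is $d^2/\epsilon^2$, up to a factor $O(\log^2(d/\delta))$. For families of such classes with bounded VC dimension we obtain a dichotomy: with $n$ samples, either the gain from lying can be made $e^{-\Omega(\sqrt n)}$, or no mechanism improves on the $n^{-1/2}$ rate of Monte Carlo estimation.

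We also treat exact incentive compatibility for finite real-valued classes that are closed under complement and span the space of valuations. Its cost is polynomially related to an analogue of the representation dimension of pure differential privacy, up to a factor of two in the welfare loss. All bounds concern samples rather than running time.

## 1 Introduction

We study when sampling error can be removed from a welfare-maximizing mechanism, and at what price. For binary valuations closed under complement, our main finding is this: *the number of samples needed to make the gain from lying negligible is, up to logarithmic factors, the square of the Littlestone dimension.* That dimension governs learning against an adversary. Our samples are independent and identically distributed, and it is the incentive constraint alone that brings it in.

**Mechanisms from samples.** A designer must choose an outcome before a random state of the world is realized. An agent reports which valuation she would have in each state, and the designer can sample states. The obvious mechanism picks the best outcome on the sample. An agent who knows the distribution can then gain by distorting her report to offset the sampling error. Approximate incentive guarantees caused by sampling appear in two-stage mechanism design (Ieong et al., 2007), in learning from strategic data sources (Dekel et al., 2010), and in combinatorial auctions (Dughmi et al., 2011).

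Dughmi et al. (2021) isolated the difficulty as the *single-agent multiple-urns problem*. For $m$ outcomes they gave an exactly incentive compatible mechanism with welfare loss $\epsilon$ and $O(m^2(\log m/\epsilon)^5)$ expected samples. It is the core of their black-box reduction. The method was extended to revenue by Cai et al. (2021), and to sampling vertices of polytopes by Niazadeh et al. (2021) and Paes Leme and Niazadeh (2026).

Without incentives, however, the sample size depends on the VC dimension and not on the number of outcomes. This suggests the following question.

**Question.** *If a good outcome can be learned from few samples, can it also be implemented truthfully from few samples? If not, what decides?*

**Results.** A *domain* $V$ is the finite set of valuations that the agent may have in a state. It is *binary* if they are 0/1-valued, and *symmetric* if $v\in V$ implies $1-v\in V$. Let $N_V(\epsilon,\delta)$ be the optimal expected number of samples for welfare loss $\epsilon$ and gain from lying at most $\delta$. Section 2 gives the formal definitions.

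**Theorem 1.1.** *Let $V$ be a binary domain with Littlestone dimension $d\ge1$ and VC dimension $d_0$. Let $0<\delta\le\epsilon\le1/64$.*

*(a) We have*
$$N_V(\epsilon,\delta)=O\Big(\min\Big\{\frac{d^2\log^2(d/\delta)}{\epsilon^2},\ \frac{d_0}{\delta^2}\Big\}\Big).$$

*(b) If $V$ is symmetric, then*
$$N_V(\epsilon,\delta)\ \ge\ 2^{-20}\min\Big\{\frac{d^2}{\epsilon^2},\ \frac1{\delta^2}\Big\}.$$
*In particular, $N_V(\epsilon,0)\ge 2^{-20}d^2/\epsilon^2$.*

For $\delta\le\epsilon/d$ the bounds match up to the logarithm on every symmetric binary domain. The lower bound allows arbitrary randomization, stopping rules and payments.

The step from negligible $\delta$ to $\delta=0$ has a separate price. Let $I_V(\epsilon)$ measure how far, in relative entropy, one must move from the best fixed lottery to reach an $\epsilon$-optimal one. Call $V$ *spanning* if it linearly spans the space of all functions on outcomes.

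**Theorem 1.2.** *For $0<\epsilon\le1$, every domain, binary or not, satisfies $N_V(2\epsilon,0)=O\big((1+I_V(\epsilon))^2/\epsilon^2\big)$. If $V$ is symmetric and spanning, then $N_V(\epsilon,0)\ge I_V(\epsilon)/\ln 2$.*

The two theorems immediately give a classification.

**Corollary 1.3.** *Consider a family of symmetric binary domains of bounded VC dimension. Fix $\epsilon\le 1/64$, and let $\delta^*(n)$ be the infimum of the $\delta$ with $N_V(\epsilon,\delta)\le n$ throughout the family.*

1. *If the Littlestone dimension is unbounded, then $\delta^*(n)=\Theta(n^{-1/2})$ as $n\to\infty$.*
2. *If it is bounded, then $\delta^*(n)\le e^{-\Omega(\sqrt n)}$.*

*If the domains are also spanning, then $\sup_V N_V(\epsilon,0)$ is finite for all $\epsilon>0$ if and only if $\sup_V I_V(\epsilon)$ is finite for all $\epsilon>0$.*

The first case already contains single-peaked preferences on a line. With $m$ locations the cost is $\Theta(\min\{\log m/\epsilon,\,1/\delta\}^2)$. On a continuum, no exactly incentive compatible mechanism with bounded expected sample size achieves loss $1/64$, although $O(1)$ samples suffice without incentives (Section 6).

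**Techniques and earlier work.** Incentive compatibility makes the agent's utility a convex potential whose gradient is the allocation (Rochet, 1987). A small sample size makes this gradient vary slowly. Smooth potentials yield no-regret algorithms, as is known from market making and online optimization (Chen and Vaughan, 2010; Abernethy et al., 2014), and a deep mistake tree (Littlestone, 1988) rules those out. We get the square of the dimension because utility depends only on mean values. At each node of the tree we may therefore move the noise onto the direction being tested.

For the upper bound we run the exponential mechanism, which Huang and Kannan (2012) showed to be truthful, on a shortlist computed from the report. A range that depends on the report normally destroys truthfulness. We construct shortlists such that no type gains noticeably from any other type's shortlist.

Our parameters are familiar from privacy, although we impose no privacy requirement. Finite Littlestone dimension characterizes approximately private learning (Alon et al., 2022), and $I_V$ is an analogue of the representation dimension of Beimel et al. (2013). Our counting argument adapts the irreducibility technique of Ghazi et al. (2021) and Lyu (2025), and local consistency as used in query learning (Chase and Freitag, 2020). Moran and Yan (2026) obtain private learners with sample size nearly linear in $d$, and we claim nothing new about privacy. Privacy compares neighboring data sets, whereas a lying agent can move to any distribution.

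The lower bounds of Gergatsouli et al. (2019) concern a different resource, queries that reveal an unknown feasible set. Here the feasible set is known.

**Organization.** Section 2 sets up the model and tools. Section 3 proves Theorem 1.1(b), Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.1(a). Section 6 covers real values, several agents, and examples.

## 2 Basics of Mechanisms from Samples

### 2.1 Problem Definition and Notation

There is a finite set $\mathcal O$ of outcomes, a finite domain $V\subseteq[0,1]^{\mathcal O}$, and a finite state space $Z$. The state is drawn from a distribution $D$ that the mechanism does not know. A *type* is any function $t:Z\to V$. Its value for outcome $o$ is $\mathbf E_{z\sim D}[t(z)(o)]$. The agent is risk neutral and quasi-linear.

A mechanism receives a reported type in full. It draws independent states from $D$, halts almost surely, and returns an outcome and an integrable payment.

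**Definition 2.1.** A mechanism is *$\delta$-incentive compatible* ($\delta$-IC) if, for every $D$, no type gains more than $\delta$ in expected utility by misreporting. It is *$\epsilon$-efficient* if, for every $D$, the expected value of each truthful type is within $\epsilon$ of her value for the best outcome. Its *cost* is the supremum, over $D$ and reports, of the expected number of samples.

We define $N_V(\epsilon,\delta)$ as the infimum of the $n$ such that every finite $Z$ admits a $\delta$-IC, $\epsilon$-efficient mechanism of cost at most $n$.

The multiple-urns problem is the special case in which a state lists one object from each urn and the value of an urn depends only on its own object. Our lower bounds use the full type space above and are not claimed for that special case.

A type and a distribution $D$ induce a distribution $P\in\Delta(V)$. We write $\mu_P\in[0,1]^{\mathcal O}$ for its mean and $[v]$ for the point mass at $v$. With $\mathrm{KL}$ denoting relative entropy in nats, define
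$$I_V(\epsilon)=\inf_{\nu\in\Delta(\mathcal O)}\ \sup_{P\in\Delta(V)}\ \min\big\{\mathrm{KL}(x\|\nu):\ x\in\Delta(\mathcal O),\ \langle\mu_P,x\rangle\ge\max_o\mu_P(o)-\epsilon\big\}.$$
Taking $\nu$ uniform shows that $I_V(\epsilon)\le\ln|\mathcal O|$.

### 2.2 Dimensions and Standard Facts

For binary $V$, each outcome $o$ defines the function $v\mapsto v(o)$. Let $H\subseteq\{0,1\}^V$ be the class of these functions. The dimensions of $V$ are by definition those of $H$. For $f:V\to\{0,1\}$ write $f(P)=\mathbf E_{v\sim P}f(v)$.

The *VC dimension* of a class $F\subseteq\{0,1\}^V$ is the largest size of a set on which $F$ realizes all labelings. The *Littlestone dimension* $\mathrm{Ldim}(F)$ is the largest depth of a complete binary tree, with nodes labeled by elements of $V$ and outgoing edges by $0$ and $1$, in which every root-to-leaf path is consistent with a member of $F$. We set $\mathrm{Ldim}(\emptyset)=-1$.

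The Littlestone dimension is at least the VC dimension, and it is $0$ exactly for singletons. If a nonempty class is split by its value at a point, at least one part has smaller Littlestone dimension.

We use three standard facts.

1. *Uniform convergence* (see Shalev-Shwartz and Ben-David, 2014). If $H$ has VC dimension $d_0$ and $\hat P$ is the empirical distribution of $n$ draws from $P$, then $\mathbf E\max_{h\in H}|h(\hat P)-h(P)|=O(\sqrt{d_0/n})$.
2. *Nets* (Haussler and Welzl, 1987). For a set system of VC dimension at most $d$, a distribution $P$, and $\lambda\ge 4d$, there are $O(d\lambda\log\lambda)$ points that meet every set of probability more than $1/\lambda$.
3. *Divergence.* Suppose an algorithm halts almost surely on independent draws from $P$ and from $P'$, and uses at most $n$ draws in expectation under $P$. Then its output laws $x,x'$ satisfy $\mathrm{KL}(x\|x')\le n\,\mathrm{KL}(P\|P')$. This follows by applying the chain rule to the run truncated at $j$ draws and letting $j\to\infty$.

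By Fact 1, choosing the empirically best outcome from $O(d_0/\delta^2)$ samples is $\delta$-efficient. With zero payments it is also $\delta$-IC, since no report yields more than the best outcome. This proves the second bound in Theorem 1.1(a).

### 2.3 Exponential Weights

We need an exact sampler for exponential weights whose cost does not grow with the number of alternatives. It can be assembled from known ideas: the Poisson auxiliary variables of Zhang and De Sa (2019) and the regeneration coupler of Murdoch and Green (1998). The payment is the implicit payment of Archer et al. (2004), in the form used by Dughmi et al. (2021).

**Lemma 2.2.** *Let $\nu$ be a distribution on a finite set $F$ and let $\lambda>0$. Given samples of a random vector in $[0,1]^F$ with mean $u$, one can output $f$ with probability $\pi(f)\propto\nu(f)e^{\lambda u(f)}$, together with a payment of mean $\mathrm{KL}(\pi\|\nu)/\lambda$. This takes $O(1+\lambda^2)$ samples in expectation.*

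*An agent whose true values are $u$ obtains expected utility $\frac1\lambda\ln\sum_f\nu(f)e^{\lambda u(f)}$. She obtains no more if the samples have any other distribution.*

*Proof.* Let $P$ be the law of a sample. For a multiset $S$ of vectors, let $\rho_S$ be the distribution with
$$\rho_S(f)\propto\nu(f)\prod_{v\in S}(1+v(f)/\lambda).$$
Consider the following Markov step from $f$. Draw batches $A$ and $B$ of samples, with independent Poisson sizes of means $\lambda^2$ and $\lambda$. Keep each $v\in B$ with probability $v(f)$, obtaining $B_f$. Move to a draw from $\rho_{A\cup B_f}$.

Given $f$, the multiset $S=A\cup B_f$ is a Poisson process of intensity $\lambda^2(1+v(f)/\lambda)P(dv)$. Its density relative to the process of intensity $\lambda^2P$ is $e^{-\lambda u(f)}\prod_{v\in S}(1+v(f)/\lambda)$. So if $f\sim\pi$, the conditional law of $f$ given $S$ is $\rho_S$. Hence $\pi$ is stationary.

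We have $\rho_{A\cup B_f}\ge c\rho_A$ for $c=(1+1/\lambda)^{-|B|}$. Let a *round* consist of $A$, $B$ and a coin of bias $c$. The step can be carried out by drawing from $\rho_A$ on heads, and from $(\rho_{A\cup B_f}-c\rho_A)/(1-c)$ on tails. Heads has overall probability $h=\mathbf Ec=e^{-\lambda/(\lambda+1)}\ge1/e$.

Let $\eta$ be the law of the new state given heads, which does not depend on $f$. Let $R$ be the transition kernel given tails. Stationarity gives $\pi=h\eta+(1-h)\pi R$, and therefore
$$\pi=\sum_{j\ge0}h(1-h)^j\,\eta R^j.$$
To sample this law, draw rounds until the first heads, draw $f$ from that round, and then apply the stored tails rounds to $f$. By Wald's identity this uses at most $e(\lambda^2+\lambda)$ samples in expectation.

For the payment, draw $s$ uniformly from $(0,1)$, draw $f'$ in the same way with parameter $s\lambda$, and draw a fresh sample $v$. Charge $v(f)-v(f')$. Let $\Lambda(s)=\frac1\lambda\ln\sum_f\nu(f)e^{s\lambda u(f)}$. Since $\mathbf E[u(f')\mid s]=\Lambda'(s)$, the mean payment is $\langle u,\pi\rangle-\Lambda(1)$. The remaining claims follow from the identity
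$$\langle u,\pi'\rangle-\mathrm{KL}(\pi'\|\nu)/\lambda=\Lambda(1)-\mathrm{KL}(\pi'\|\pi)/\lambda,$$
which holds for every distribution $\pi'$ on the support of $\nu$. ∎

## 3 The Lower Bound

### 3.1 From Reports to Distributions

A mechanism sees the entire reported type, which might seem to be more useful than samples. We remove this advantage by encrypting the type with a one-time pad whose key is hidden in $D$.

**Lemma 3.1.** *Let $0\le\delta\le1$ and $n>N_V(\epsilon,\delta)$. There are maps $x:\Delta(V)\to\Delta(\mathcal O)$ and $p:\Delta(V)\to\mathbb R$ such that, for all $P$ and $P'$:*

*(i) $\langle\mu_P,x(P)\rangle-p(P)\ge\langle\mu_P,x(P')\rangle-p(P')-\delta$;*

*(ii) $\langle\mu_P,x(P)\rangle\ge\max_o\mu_P(o)-\epsilon$;*

*(iii) $\mathrm{KL}(x(P)\|x(P'))\le n\,\mathrm{KL}(P\|P')$.*

*Proof.* Identify $V$ with $\mathbb Z_q$. Fix $L$, and take a $\delta$-IC, $\epsilon$-efficient mechanism of cost at most $n$ for $Z=\{1,\dots,L\}\times\mathbb Z_q$.

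For $a,b\in\mathbb Z_q^L$, let $D_a$ be uniform on the $L$ states $(i,a_i)$, and let $t_b(i,c)=c+b_i$. Under $D_a$, the type $t_b$ has a valuation drawn uniformly from the table $\tau=a+b$.

Given $P$, draw $\tau\sim P^L$ and an independent uniform $a$, and put $b=\tau-a$. Let $x_L(P)$ and $p_L(P)$ be the outcome law and mean payment of the mechanism on $(D_a,t_b)$, averaged over these draws.

Note that $b$ is also uniform and independent of $\tau$. We can therefore simulate the run by drawing $b$ first, and drawing $\tau_i$ from $P$ only when row $i$ is first sampled. This uses at most $n$ draws from $P$ in expectation. By Fact 3, $x_L$ satisfies (iii).

For (i), use the same $a$ with tables $\tau\sim P^L$ and $\tau'\sim(P')^L$. Average the constraint that, under $D_a$, type $t_{\tau-a}$ gains at most $\delta$ by reporting $t_{\tau'-a}$. The mean valuation of $\tau$ is at expected sup-distance at most $\sqrt{q/L}$ from $\mu_P$. So (i) holds up to an error $2\sqrt{q/L}$, and likewise (ii).

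The same incentive constraints give $|p_L(P)-p_L(P')|\le 2$. After subtracting a constant, $p_L$ takes values in $[-2,2]$. Let $(x,p)$ be a cluster point of $(x_L,p_L)$, as $L\to\infty$, in the compact product space $(\Delta(\mathcal O)\times[-2,2])^{\Delta(V)}$. The errors tend to zero and relative entropy is lower semicontinuous, so $(x,p)$ satisfies (i)–(iii). ∎

### 3.2 Following a Mistake Tree

*Proof of Theorem 1.1(b).* Take any $n>N_V(\epsilon,\delta)$ and the maps of Lemma 3.1. Put $U(P)=\langle\mu_P,x(P)\rangle-p(P)$. Condition (i) reads
$$U(P)\ \ge\ U(P')+\langle\mu_P-\mu_{P'},x(P')\rangle-\delta. \tag{1}$$
Let $T=\min\{d,\lfloor\epsilon/\delta\rfloor\}\ge1$ and $\kappa=32\epsilon\le1/2$.

Walk down a Littlestone tree of depth $T$, choosing each edge uniformly at random. If the node at step $s$ is labeled $v$, let $v_s=v$ when edge $1$ is taken and $v_s=1-v$ otherwise. By symmetry, $v_s\in V$. On every path, some outcome has $v_s(o)=1$ for all $s$.

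Let $\phi_s=v_s-\frac12$. Define
$$R_s=\tfrac12[v_s]+\tfrac12[1-v_s],$$
$$P_s=\frac\kappa T\sum_{i\le s}[v_i]+\Big(1-\frac{\kappa s}T\Big)R_s,\qquad Q_s=\frac\kappa T\sum_{i<s}[v_i]+\Big(1-\frac{\kappa(s-1)}T\Big)R_s,$$
and let $P_0=R_1$. The mean of $P_s$ is $\frac12+\frac\kappa T\sum_{i\le s}\phi_i$. Both $R_s$ and $Q_s$ are determined before the $s$th edge is chosen. We bound $U(P_T)-U(P_0)$ in two ways.

*Step I: few samples make utility grow slowly.* The distributions $P_s$ and $Q_s$ differ by $\kappa/(2T)$ at two points, and each of these points has $Q_s$-mass at least $1/4$. Hence
$$\mathrm{KL}(P_s\|Q_s)\le\chi^2(P_s\|Q_s)\le2\kappa^2/T^2.$$
By (iii) and Pinsker's inequality, $x(P_s)$ and $x(Q_s)$ are within total variation distance $\kappa\sqrt n/T$. Applying (1) with $P=P_{s-1}$ and $P'=P_s$ gives
$$U(P_s)-U(P_{s-1})\le\frac\kappa T\langle\phi_s,x(P_s)\rangle+\delta\le\frac\kappa T\Big(\langle\phi_s,x(Q_s)\rangle+\frac{\kappa\sqrt n}T\Big)+\delta.$$
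Given the earlier edges, $\phi_s$ has mean zero and $x(Q_s)$ is fixed. Summing over $s$,
$$\mathbf E[U(P_T)-U(P_0)]\le\kappa^2\sqrt n/T+T\delta. \tag{2}$$

*Step II: efficiency makes utility grow quickly.* Fix any path and let $\phi=\frac1T\sum_s\phi_s$. Its entries lie in $[-\frac12,\frac12]$, and its maximum is $\frac12$.

The distribution $P^*=\frac34P_0+\frac14P_T$ has mean $\frac12+\frac\kappa4\phi$. By (ii), $\langle\phi,x(P^*)\rangle\ge\frac12-4\epsilon/\kappa=\frac38$. Two applications of (1) give
$$U(P^*)-U(P_0)\ge-\frac\kappa8-\delta,\qquad U(P_T)-U(P^*)\ge\frac{3\kappa}4\cdot\frac38-\delta.$$
Hence $U(P_T)-U(P_0)\ge5\epsilon-2\delta$.

Combining this with (2) and $(T+2)\delta\le3\epsilon$ yields $\sqrt n\ge T/(512\epsilon)$. Since $T\ge\frac12\min\{d,\epsilon/\delta\}$, the bound follows. The case $\delta=0$ follows because $N_V$ is non-increasing in $\delta$. ∎

## 4 Exact Incentive Compatibility

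On a spanning domain, exact incentive compatibility forces the same lottery on all agents who are indifferent among the outcomes. Each sample can then move the lottery by at most one bit.

*Proof of Theorem 1.2.* For the upper bound, put $J=1+I_V(\epsilon)$. Choose $\nu$ such that every $P$ has an $\epsilon$-optimal lottery $x$ with $\mathrm{KL}(x\|\nu)\le J$. Apply Lemma 2.2 with $\lambda=J/\epsilon$ to the reported valuations at sampled states. This mechanism is exactly incentive compatible. Its lottery $\pi$ maximizes $\langle\mu_P,\cdot\rangle-\mathrm{KL}(\cdot\|\nu)/\lambda$, so
$$\langle\mu_P,\pi\rangle\ge\langle\mu_P,x\rangle-J/\lambda\ge\max_o\mu_P(o)-2\epsilon.$$

For the lower bound, take $n>N_V(\epsilon,0)$ and the maps of Lemma 3.1. Call $P$ *neutral* if $\mu_P\equiv\frac12$. We claim that $x$ is constant on neutral distributions.

Let $P$ and $P'$ be neutral, let $v\in V$, and put $P^s=(1-s)P+s[v]$ for $0<s<1$. Adding the two incentive constraints between $P^s$ and $P'$ gives
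$$s\,\langle v-\tfrac12,\ x(P^s)-x(P')\rangle\ge0.$$
By (iii), $\mathrm{KL}(x(P)\|x(P^s))\le n\ln\frac1{1-s}$, so $x(P^s)\to x(P)$ as $s\to0$. Lotteries have total mass one, so we obtain $\langle v,x(P)-x(P')\rangle\ge0$. Exchanging $P$ and $P'$ gives equality. Since $V$ is spanning, $x(P)=x(P')$. Call this common lottery $\nu$.

Now take any $P$. Let $P^\circ$ be the law obtained by drawing $v\sim P$ and replacing it by $1-v$ with probability $\frac12$. Then $P^\circ$ is neutral and $P\le2P^\circ$. Therefore
$$\mathrm{KL}(x(P)\|\nu)\le n\,\mathrm{KL}(P\|P^\circ)\le n\ln2.$$
Since $x(P)$ is $\epsilon$-optimal, $I_V(\epsilon)\le n\ln2$. ∎

## 5 A Mechanism for Littlestone Domains

Even when $d=1$, there may be no good prior for exponential weights (Section 6). We instead use weights whose total mass is uncontrolled, and normalize them over a shortlist.

### 5.1 Shortlists

For a weight function $w$ and a set $A$, write $w(A)=\sum_{f\in A}w(f)$.

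**Theorem 5.1.** *Let $H\subseteq\{0,1\}^V$ have Littlestone dimension $d\ge1$. Let $\lambda\ge4d$ be an integer and let $0<\zeta\le1$. There are a class $G\supseteq H$, weights $\nu:G\to[1,\infty)$, and nonempty sets $F(P)\subseteq G$ for $P\in\Delta(V)$ with the following properties. Write*
$$w_P(f)=\nu(f)e^{\lambda f(P)},\qquad\Phi(P)=w_P(F(P)).$$

*(a) Each $f\in G$ has a distribution $\xi_f$ on $H$ with $\Pr_{h\sim\xi_f}[h(v)\ne f(v)]\le1/\lambda$ for all $v$.*

*(b) For all $P$, we have $\ln\nu(F(P))=O(d\log(\lambda/\zeta))$ and $\Phi(P)\ge\frac12\max_{h\in H}e^{\lambda h(P)}$.*

*(c) For all $P$ and $P'$, we have $w_P(F(P')\setminus F(P))\le\zeta\,\Phi(P)$.*

Property (c) supplies the incentive guarantee. It holds however far $P'$ is from $P$.

**Proof overview.** Step I closes $H$ under local limits and gives each function a rank. Step II shows that a family with no limit of higher rank is small. Step III makes $\nu$ grow geometrically with rank, so that the rest of a family has negligible weight compared with its limits. Step IV obtains the shortlist from a packing program.

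**Step I: limits and ranks.** Let $k=O(d\lambda\log\lambda)$ be the net size in Fact 2, taken to be at least $2d$. Call $g:V\to\{0,1\}$ a *limit* of a class $F$ if, on every set of at most $k$ points, some member of $F$ agrees with $g$.

Let $G$ be the class of limits of $H$. Every limit of a subclass of $G$ lies in $G$. Also $\mathrm{Ldim}(G)=d$: a path in a tree of depth $d+1$ involves at most $k$ points, so it is realized by $H$ whenever it is realized by $G$.

**Lemma 5.2.** *If $g$ is a limit of $F\subseteq G$, there is a distribution $\xi$ on $F$ with $\Pr_{f\sim\xi}[f(v)\ne g(v)]\le1/\lambda$ for every $v$.*

*Proof.* Fix $P\in\Delta(V)$. The sets $\{v:f(v)\ne g(v)\}$, for $f\in F$, form a system of VC dimension at most $d$. Take a net of size at most $k$, and take $f\in F$ that agrees with $g$ on it. Then $P(f\neq g)\le1/\lambda$. Since $P$ was arbitrary, the minimax theorem gives $\xi$. ∎

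Taking $F=H$ proves (a).

A *cell* is an assignment $\sigma$ of labels to some number $|\sigma|$ of points, such that the class $G_\sigma$ of its extensions in $G$ is nonempty. Define the *level* of a cell and the *rank* of a function by
$$\ell(\sigma)=2\,\mathrm{Ldim}(G_\sigma)+|\sigma|,\qquad r(f)=\min\{\ell(\sigma):f\in G_\sigma\}.$$
The empty cell has level $2d$, so all ranks lie in $\{0,\dots,2d\}$.

**Lemma 5.3.** *If $F\subseteq G_\sigma$ is nonempty and all its members have rank $r$, then $\mathrm{Ldim}(F)\le\ell(\sigma)-r$.*

*Proof.* We show by induction on $j$ that $\mathrm{Ldim}(F)\ge j$ implies $j\le\ell(\sigma)-r$. For $j=0$ this is the definition of rank.

For $j\ge1$, let $v$ be the root of a tree of depth $j$ for $F$. Both extensions of $\sigma$ to $v$ are cells, and each contains a part of $F$ of dimension at least $j-1$. One extension $\sigma'$ has $\mathrm{Ldim}(G_{\sigma'})\le\mathrm{Ldim}(G_\sigma)-1$, and hence $\ell(\sigma')\le\ell(\sigma)-1$. Apply the induction hypothesis to $F\cap G_{\sigma'}$. ∎

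**Step II: thin classes are small.** Call a class of functions of the same rank $r$ *thin* if it has no limit of rank greater than $r$. Subclasses of thin classes are thin.

**Lemma 5.4.** *A thin class $F$ of rank $r$ satisfies $|F\cap G_\sigma|\le(k+1)^{\ell(\sigma)-r}$ for every cell $\sigma$.*

*Proof.* By Lemma 5.3, it suffices to show that a thin class of dimension at most $j$ has at most $(k+1)^j$ members. This is clear for $j=0$.

For $j\ge1$, choose $g(v)$ at each point $v$ so that $\{f\in F:f(v)\ne g(v)\}$ has dimension at most $j-1$. We claim that there is a set $S$ of at most $k$ points on which at most one member of $F$ agrees with $g$.

If $g$ is not a limit of $F$, this holds by definition. Otherwise $g\in G$ and $r(g)\le r$, so $g\in G_\sigma$ for a cell with $\ell(\sigma)\le r$. This cell has at most $2d\le k$ points, and Lemma 5.3 gives $|F\cap G_\sigma|\le1$. This proves the claim.

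Every other member of $F$ disagrees with $g$ somewhere on $S$. By induction, $|F|\le1+k(k+1)^{j-1}\le(k+1)^j$. ∎

**Step III: moving weight to limits.** Set
$$K=2(\lambda+1)(k+1),\qquad B=60(2d+1)(\lambda+1)K/\zeta,\qquad\nu(f)=B^{r(f)}.$$
Let $Y$ be the set of nonnegative vectors $y\in\mathbb R^G$ such that
$$\sum_{f\in G_\sigma:\ r(f)=r}y_f\ \le\ K^{\ell(\sigma)-r}\qquad\text{for all cells }\sigma\text{ and ranks }r. \tag{3}$$
Every unit vector lies in $Y$. Taking a cell that attains $r(f)$ shows that $y_f\le1$ on $Y$. Define
$$\Psi(P)=\max_{y\in Y}\sum_fy_fw_P(f).$$

Given $P$, partition $G$ into *blocks* according to the pair $(r(f),\lfloor\lambda f(P)\rfloor)$. There are at most $\lambda+1$ blocks of each rank. Call a set *$P$-thin* if its intersection with every block is thin.

**Lemma 5.5.** *The indicator vector of a union of two $P$-thin sets lies in $Y$.*

*Proof.* We check (3). If $\ell(\sigma)<r$, the sum is empty. If $\ell(\sigma)=r$, it has at most one term, by Lemma 5.3. If $\ell(\sigma)>r$, Lemma 5.4 bounds it by $2(\lambda+1)(k+1)^{\ell(\sigma)-r}\le K^{\ell(\sigma)-r}$. ∎

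**Lemma 5.6.** *For every $P$ and $y\in Y$, there is a $P$-thin set $T$ with $\sum_{f\notin T}y_fw_P(f)\le\frac\zeta4\Psi(P)$.*

*Proof.* Consider the block indexed by $(r,a)$, and start with the restriction of $y$ to it. While the support of the current vector is not thin, do the following.

- Choose a limit $g_j$ of the support with $r(g_j)>r$.
- Take the distribution $\xi_j$ on the support given by Lemma 5.2.
- Subtract the largest multiple $c_j\xi_j$ that keeps the vector nonnegative.

Each iteration shrinks the support, so the process ends with a thin support. Let $T$ be the union of the final supports over all blocks.

To bound the weight subtracted from this block, let $y'$ put mass $\frac12c_jK^{r-r(g_j)}$ on $g_j$, adding the masses when limits coincide. We claim that $y'\in Y$.

Consider a cell with $|\sigma|\le2d$. If $g_j\in G_\sigma$, then $\xi_j(G_\sigma)\ge1-2d/\lambda\ge\frac12$. So for each rank $r'$,
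$$\sum_{g\in G_\sigma:\ r(g)=r'}y'_g\ \le\ K^{r-r'}\sum_jc_j\xi_j(G_\sigma)\ \le\ K^{r-r'}K^{\ell(\sigma)-r}=K^{\ell(\sigma)-r'}.$$
The second inequality uses $\sum_jc_j\xi_j\le y$ and (3). A cell with $|\sigma|>2d$ has level greater than $2d$, so its constraints follow from those of the empty cell. This proves the claim.

By Lemma 5.2, $\lambda g_j(P)\ge\lambda\,\mathbf E_{f\sim\xi_j}f(P)-1\ge a-1$. Since $r(g_j)\ge r+1$,
$$\Psi(P)\ \ge\ \sum_gy'_gw_P(g)\ \ge\ \frac B{2K}\,B^re^{a-1}\sum_jc_j.$$
The weight subtracted from the block is at most $B^re^{a+1}\sum_jc_j$, and hence at most $2e^2K\Psi(P)/B$. There are at most $(2d+1)(\lambda+1)$ blocks, and $2e^2<15$. The total is therefore at most $\frac\zeta4\Psi(P)$. ∎

**Step IV: choosing the shortlists.**

*Proof of Theorem 5.1(b) and (c).* Apply Lemma 5.6 to a vector $y$ attaining $\Psi(P)$, and let $F(P)$ be the resulting $P$-thin set. Since $y\le1$,
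$$\Phi(P)\ge(1-\zeta/4)\Psi(P).$$
The unit vectors give $\Psi(P)\ge\max_{h\in H}e^{\lambda h(P)}$. By Lemma 5.5 the indicator of $F(P)$ lies in $Y$, so the constraints for the empty cell give
$$\nu(F(P))\le\sum_{r=0}^{2d}K^{2d-r}B^r\le2B^{2d}.$$
Since $B$ is polynomial in $\lambda/\zeta$, this proves (b).

For (c), the indicator of $F(P')$ lies in $Y$, and $Y$ does not depend on the distribution. Applying Lemma 5.6 to this indicator *at $P$* gives a $P$-thin set $T$ with
$$w_P(F(P')\setminus T)\le\tfrac\zeta4\Psi(P).$$
By Lemma 5.5, $w_P(T\cup F(P))\le\Psi(P)$. Hence
$$w_P(T\setminus F(P))\le\Psi(P)-\Phi(P)\le\tfrac\zeta4\Psi(P).$$
Adding the two bounds gives $w_P(F(P')\setminus F(P))\le\frac\zeta2\Psi(P)\le\zeta\Phi(P)$. ∎

### 5.2 Finding the Shortlist from Samples

Estimating every $f(P)$ to within $1/\lambda$ would cost an extra factor of the VC dimension. Property (c) lets us avoid it.

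**Lemma 5.7.** *Let $\hat P$ be the empirical distribution of $n=\lambda^2$ draws from $P$, and suppose $\zeta\le1/(4n)$. Then*
$$\mathbf E\,w_P(F(P)\setminus F(\hat P))\le2\sqrt\zeta\,\Phi(P).$$

*Proof.* Let the draws be $v_1,\dots,v_n$, and put $P_i=\frac1n([v_1]+\dots+[v_i]+(n-i)P)$. Then $P_0=P$, $P_n=\hat P$, and
$$w_{P_i}(f)=w_{P_{i-1}}(f)\,e^{(f(v_i)-f(P))/\lambda}.$$
The last factor is at most $e$. By Hoeffding's lemma, its conditional mean is at most $e^{1/(8n)}$. Property (c) at $P_{i-1}$ gives
$$\Phi(P_i)\le w_{P_i}(F(P_{i-1}))+e\zeta\,\Phi(P_{i-1}).$$
The set $F(P_{i-1})$ is determined before $v_i$ is drawn. Taking expectations and iterating,
$$\mathbf E\,\Phi(\hat P)\le\big(e^{1/(8n)}+e\zeta\big)^n\Phi(P)\le e\,\Phi(P).$$

Let $A=F(P)\setminus F(\hat P)$. Property (c) at $\hat P$ gives $w_{\hat P}(A)\le\zeta\Phi(\hat P)$. Hoeffding's lemma also gives $\mathbf E[w_P(f)/w_{\hat P}(f)]\le e^{1/8}$ for each fixed $f$. By the Cauchy–Schwarz inequality,
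$$\big(\mathbf E\,w_P(A)\big)^2\le\mathbf E\big[w_{\hat P}(A)\big]\cdot\mathbf E\sum_{f\in F(P)}\frac{w_P(f)^2}{w_{\hat P}(f)}\le e^{9/8}\zeta\,\Phi(P)^2.$$
Since $e^{9/8}<4$, the lemma follows. ∎

### 5.3 The End-to-End Mechanism

Set $\zeta=(\delta/(128\lambda))^2$ and $M=\max_P\nu(F(P))$. By Theorem 5.1(b), $\ln M=O(d\log(\lambda/\delta))$. As $\delta\le\epsilon$, we can choose an integer $\lambda\ge4d$ with
$$\lambda=O\Big(\frac d\epsilon\log\frac d\delta\Big)\qquad\text{and}\qquad\frac{\ln M+2}\lambda\le\frac\epsilon2. \tag{4}$$
Fix an outcome representing each $h\in H$, so that each $\xi_f$ is a lottery over outcomes.

> **Algorithm 1: The Shortlist Mechanism**
>
> 1. Evaluate the reported type at $\lambda^2$ sampled states. Let $\hat P$ be the empirical distribution of these valuations, and let $F=F(\hat P)$.
> 2. With fresh samples, run the mechanism of Lemma 2.2 on $F$, with prior $\nu/\nu(F)$ and parameter $\lambda$. A valuation $v$ gives $f$ the value $\langle v,\xi_f\rangle$. Obtain an element $f$ and a payment.
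> 3. Output an outcome drawn from $\xi_f$. Add $\frac1\lambda\ln(M/\nu(F))$ to the payment.

*Proof of Theorem 1.1(a).* The mechanism has cost $O(\lambda^2)$. It remains to check incentives and welfare.

Let the true type induce $P$. Put $W(f)=\nu(f)e^{\lambda\langle\mu_P,\xi_f\rangle}$. By Theorem 5.1(a), $W(f)$ is within a factor $e$ of $w_P(f)$.

Condition on the shortlist $F$. By Lemma 2.2 and the surcharge in step 3, the agent's expected utility is at most
$$u(F)=\frac1\lambda\ln\frac{W(F)}M,$$
with equality if she is truthful. Let $u^*=u(F(P))$.

*Misreports.* Every report leads to a shortlist of the form $F(P')$. By Theorem 5.1(c), $W(F(P'))\le(1+e^2\zeta)W(F(P))$. So no report earns more than $u^*+e^2\zeta/\lambda\le u^*+2\zeta$.

*The truthful report.* Let $\theta=W(F(P)\setminus F)/W(F(P))$. By Lemma 5.7, $\mathbf E\theta\le2e^2\sqrt\zeta\le15\sqrt\zeta$.

If $\theta\le\frac12$, then $u^*-u(F)\le\frac1\lambda\ln\frac1{1-\theta}\le2\theta$. In every case $u^*-u(F)\le1+(\ln M)/\lambda\le2$, because $W(F)\ge1$ and $W(F(P))\le Me^\lambda$. Hence $u^*-u(F)\le4\theta$ always, and the truthful utility is at least $u^*-60\sqrt\zeta$.

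The gain from lying is therefore at most $62\sqrt\zeta\le\delta/2$.

*Welfare.* Expected payments are nonnegative, so the welfare is at least the truthful utility, which is at least $u^*-\delta/2$. By Theorem 5.1(b) and (4),
$$u^*\ge\frac{\ln\Phi(P)-1-\ln M}\lambda\ge\max_o\mu_P(o)-\frac{\ln M+2}\lambda\ge\max_o\mu_P(o)-\frac\epsilon2.$$
The mechanism is thus $\epsilon$-efficient. ∎

**Remark.** The mechanism is also individually rational up to $\delta$, in expectation. A shortlist with $\nu(F)=M$ has $u(F)\ge0$. The bound on misreports then gives $u^*\ge-2\zeta$, so the truthful utility is at least $-\delta$.

## 6 Extensions and Examples

**Real values.** Our mechanisms use the report only through sampled valuations. Replacing each sampled $v$ by the indicator of $\{o:v(o)\ge s\}$, with a fresh uniform $s\in(0,1]$, preserves its mean. So Theorem 1.1(a) holds for real-valued domains, with the dimensions taken to be those of the binary domain of upper level sets. The lower bounds pass from a domain to any larger one.

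**Several agents.** Suppose $g$ agents have types $t_1,\dots,t_g$ with values in $V$. Run a single-agent mechanism with parameters $\epsilon/g$ and $\delta/g$ on the type $t(i,z)=t_i(z)$, where $i$ is uniform. If it returns outcome $o$ and payment $p$, draw a fresh state $z$ and charge agent $i$ the Groves payment
$$g\,p-\sum_{j\ne i}t_j(z)(o).$$
Her expected utility is $g$ times that of the single agent formed from her true type and the others' reports. She therefore gains at most $\delta$ by lying, whatever the others report. Total welfare is within $\epsilon$ of optimal. This extends the upper bounds of Theorems 1.1 and 1.2 to dominant strategies.

**Examples.** Let there be $m\ge2$ outcomes, and let $0\le\delta\le\epsilon\le1/64$ with $\epsilon>0$.

1. *All binary valuations.* Both dimensions equal $\lfloor\log_2m\rfloor$, and $I_V\le\ln m$. Exact incentive compatibility costs $\Theta(\log^2m/\epsilon^2)$ samples, whereas $O(\log m/\epsilon^2)$ suffice for $\delta=\epsilon$.

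2. *Single-peaked valuations.* Order the outcomes on a line. Let $V$ be any domain of weakly single-peaked valuations that contains the thresholds $\mathbf 1[o\ge j]$ and $\mathbf 1[o<j]$. The thresholds form a symmetric domain of Littlestone dimension $\lfloor\log_2m\rfloor$. All upper level sets are intervals, so their VC dimension is at most $2$. Theorems 1.1 and 1.2 give, for the whole range of parameters,
$$N_V(\epsilon,\delta)=\Theta\big(\min\{\log m/\epsilon,\ 1/\delta\}^2\big).$$
A mechanism for thresholds on $[0,1]$ induces one for every $m$, by merging outcomes between consecutive thresholds. So no $\epsilon$-efficient mechanism of finite cost on the continuum is exactly incentive compatible.

3. *One favorite or one aversion.* Let $V$ consist of the valuations $\mathbf 1[o=j]$ and $\mathbf 1[o\ne j]$. Here $d=1$, so for $\delta>0$ the cost is $O(\log^2(1/\delta)/\epsilon^2)$, whatever $m$ is. The domain is spanning, and every prior gives some outcome mass at most $1/m$. Hence $I_V(\epsilon)\ge(1-\epsilon)\ln m-\ln2$, and exact incentive compatibility costs $\Omega(\log m)$.

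## 7 Summary and Future Directions

Dughmi et al. (2021) showed that sampling error can be removed when the outcomes are few. On symmetric binary domains, we have shown that making its effect on incentives negligible costs the square of the Littlestone dimension, up to logarithmic factors. When that dimension is unbounded, the Monte Carlo rate cannot be improved. On symmetric spanning domains, removing the error entirely is governed by $I_V$.

Four questions remain open.

- *Running time.* The shortlists come from a very large linear program. For which domains can they be sampled efficiently?
- *Exactness without spanning.* The lower bound $\Omega(d^2/\epsilon^2)$ still holds on symmetric binary domains, but we have not characterized the exact cost when distinct lotteries are equivalent for all types.
- *Intermediate incentives.* For $\epsilon/d<\delta<\epsilon$, our bounds can differ by as much as the VC dimension.
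- *Asymmetric domains.* Monotone valuations in auctions are not closed under complement. Our upper bounds apply to them, but matching lower bounds may require a one-sided version of the Littlestone dimension.

## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran. Private and online learnability are equivalent. *J. ACM* 69(4), 2022.
- A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics* 1(2), 2004.
- A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
- Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.
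- H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.
- Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. *EC*, 2010.
- O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. *J. Comput. Syst. Sci.* 76(8), 2010.
- S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *J. ACM* 68(2), 2021. arXiv:1703.04143.
- S. Dughmi, T. Roughgarden, J. Vondrák, and Q. Yan. An approximately truthful-in-expectation mechanism for combinatorial auctions using value queries. arXiv:1109.1053, 2011.
- E. Gergatsouli, B. Lucier, and C. Tzamos. The complexity of black-box mechanism design with priors. *EC*, 2019.
- B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
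- Z. Huang and S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. *FOCS*, 2012.
- S. Ieong, A. M.-C. So, and M. Sundararajan. Stochastic mechanism design. *WINE*, 2007.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2(4), 1988.
- X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.
- S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- D. J. Murdoch and P. J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.* 25(3), 1998.
- R. Niazadeh, R. Paes Leme, and J. Schneider. Combinatorial Bernoulli factories. *STOC*, 2021. arXiv:2011.03865.
- R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.* 16(2), 1987.
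- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.
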